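# Perturbed Bundle-Level Methods for Sums of Low-Dimensional Convex Functions in Normed Spaces and Their Application in Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a convex function that is a sum of any number of terms, each depending on at most $m$ linear forms. It is $M$-Lipschitz on the whole space and is minimized over a compact convex set of diameter $R$. Only values and subgradients of the sum, at feasible points, are available. We propose a randomized perturbed prox-level (PPL) method, which makes one batch of oracle calls and solves one subproblem per iteration. For every norm, it certifies an $\epsilon$-solution in an expected $\tilde O(m\beta MR/\epsilon)$ iterations. Here $\beta$ is a martingale constant of the norm, which is at most logarithmic in the dimension for all $\ell_p$ and Schatten norms. For $\ell_p$ with $1\le p\le2$, the bound improves to $\tilde O(\sqrt m\,MR/\epsilon)$. For $1\le p\le2$ and $p=\infty$ the subproblem is a projection. In these cases, for small $\epsilon$ and large dimension, the bounds are optimal up to logarithms among methods that make polynomially many feasible queries per round. The expected total number of oracle calls is $\tilde O(\mathrm{poly}(m,\beta)(MR/\epsilon)^{3/2})$. The results apply to two-stage programs with complete recourse and low-rank linking constraints.

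**Keywords:** stochastic programming; bundle method; randomized smoothing; UMD spaces; complexity analysis

## 1. Introduction

Planning problems under uncertainty often have many first-stage variables, while each corrective action involves only a few quantities. Suppose that a producer chooses activity levels $x\in\mathbb R^n$ under a budget or under upper bounds. In scenario $s$, the output of product $i$ is $t_{si}^Tx$ and the demand is $h_{si}$. The expected cost of shortages is

$$\sum_s p_s\sum_i q_i\,(h_{si}-t_{si}^Tx)_+ .$$

Every term depends on one linear form. If products can be substituted within groups of size $m$, then every term is the value of a linear program and depends on $m$ linear forms. The relevant norm is $\ell_1$ under a budget and $\ell_\infty$ under upper bounds.

Bundle-level methods treat such a cost as a black box. The APL method of Lan [2] and the MAPL method of Tang, He and Wang [1] have complexity $O(\epsilon^{-2})$ on non-smooth problems. Their counterparts USL and MUSL reach $O(\epsilon^{-1})$ by Nesterov's smoothing [5]. For this they must solve regularized second-stage problems, and they need good prox-functions for both the primal and the dual set. In the experiments of [1], the black-box method was nevertheless the faster one.

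This raises the question of whether the structure must be visible to the algorithm, or only present in the problem. For general Lipschitz convex functions, black-box methods cannot do better. In high dimension they need order $\epsilon^{-\max\{p,2\}}$ calls on an $\ell_p$ ball, and order $n$ calls on a box [4]. Batches of polynomially many calls still leave nearly $n^{1/3}$ rounds on a box [18].

We show that, for sums of low-dimensional terms, the presence of the structure is enough. The method uses the oracle of MAPL and needs $\tilde O(1/\epsilon)$ iterations. This holds on boxes, on simplices and on balls of matrices, including cases in which smoothing loses a power of $n$. The geometry enters through the unconditionality of martingales (the UMD property), and uniform convexity plays no role. We also determine the dependence on $m$ for $1\le p\le2$ and $p=\infty$, and we show that the geometric constant cannot be removed.

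Section 2 reviews related work and fixes the problem class. Section 3 presents the PPL method, and Section 4 establishes its complexity. Section 5 contains the lower bounds, Section 6 treats two-stage programs, and Section 7 concludes. Two lemmas are proved in Appendix A.

## 2. Related Work

### 2.1. Level Methods and Smoothing

The level method is due to Lemaréchal, Nemirovskii and Nesterov [3]. Its accelerated versions [1,2] call a gap reduction procedure that works with a fixed level $\ell$. In [1], the lower bound is raised to $\ell$ when the localizer becomes empty, so that one subproblem per iteration suffices. We keep this framework.

Isotropic randomized smoothing reduces the number of black-box rounds at the price of a power of $n$ [7,8]. Diakonikolas and Guzmán [9] obtain better Euclidean bounds when the local variation of the subgradients is small. Chen et al. [10] prove approximate smoothness of sample averages under a density assumption, when the sample is large relative to the dimension. Bullins et al. [11] study general Lipschitz functions when the domain and the Lipschitz condition use different norms. Sherman [6] obtains $\tilde O(1/\epsilon)$ iterations for bilinear games between a simplex and a box, using the entries of the matrix.

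Several of our tools come from elsewhere.

- Perturbing by a random reweighting of the past appears in online learning [12] and in ensemble sampling [13].
- The determinant estimate in Lemma 2 is the elliptical potential argument [14].
- Rule B below follows the movement-based diagonal scaling of [15].
- Rule C uses Burkholder's method, which was brought to online learning in [16].
- The heavy-tailed multipliers in Proposition 2 come from Nikishin–Maurey factorization [17].
- The lower bounds combine the hidden chains of [18,20] with the sign constructions of [19].

### 2.2. The Problem Class

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ and a compact convex set $X$ of diameter $R>0$. We consider $f^*=\min_{x\in X}f(x)$. The class $\mathcal F(m,M)$ consists of the functions

$$f(x)=c^Tx+\sum_{i=1}^N f_i(x),\qquad f_i(x)=Q_i(T_ix),\qquad Q_i:\mathbb R^m\to\mathbb R\ \text{convex}, \tag{1}$$

such that $f$ minus some linear function is $M$-Lipschitz on $\mathbb R^n$. The oracle returns $f(x)$ and a measurable selection $f'(x)\in\partial f(x)$ for $x\in X$. The decomposition (1) is unknown, and $N$ is arbitrary.

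Let $f_i^\infty$ be the recession function of $f_i$, and put $w_i(h)=f_i^\infty(h)+f_i^\infty(-h)$. Recession functions are additive, so each $w_i$ is a finite seminorm and

$$\sum_i w_i(h)\le 2M\|h\|. \tag{2}$$

Any two subgradients $g,g'$ of $f_i$, taken at any points, satisfy $|\langle g-g',h\rangle|\le w_i(h)$. Hence $f_i$ minus a suitable linear function is a 1-Lipschitz function $\tilde f_i$ on the normed space $E_i=\mathbb R^n/\ker w_i$. This space has dimension at most $m$.

Throughout, $r_1,r_2,\dots$ are independent random signs, and $C$ denotes absolute constants. Define

$$\beta=\sup\ \mathbb E\Big\|\sum_t r_t(Y_t-Y_{t-1})\Big\|,$$

where the supremum is over finite, finitely valued martingales with $Y_0=0$ and $\|Y_t\|\le1$. John's theorem gives $1\le\beta\le\sqrt n$.

Moreover, $\beta$ is at most the UMD constant of the norm for any exponent in $(1,\infty)$. For $\ell_p$ and for the Schatten $p$-norm, the UMD constant with exponent $p$ is at most $C\max\{p,p/(p-1)\}$ [21,22]. Comparison with a nearby exponent then gives $\beta\le C\ln(2n)$ for all these norms and all $1\le p\le\infty$.

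## 3. The Perturbed Prox-Level (PPL) Method

The gap reduction procedure receives a point $z\in X$, a lower bound $\mathrm{lb}\le f^*$ and a budget $K\ge2$. A parameter $\kappa\ge1$ controls the batch size. The rule for choosing prox-centers is specified in Section 4.

**The PPL gap reduction procedure:** $\mathcal G_{\rm PPL}(z,\mathrm{lb},K)$

**Step 0: (Initialization)** Set $\Delta=f(z)-\mathrm{lb}$, $\ell=\mathrm{lb}+\Delta/2$, $q=\lceil\kappa\sqrt K\rceil$ and $\sigma^{-2}=8\ln(4qK)$. Set $X_0=X$, $x_0=z$, and $x^u_{0,j}=z$ for $j=\pm1,\dots,\pm q$. Let $k=1$.

**Step 1: (Update localizer)** With $\alpha_k=1/(k+1)$, query the oracle at the points

$$x^l_{k,j}=(1-\alpha_k)x^u_{k-1,j}+\alpha_kx_{k-1},$$

and write $g_{k,j}=f'(x^l_{k,j})$. Set

$$h_k(x)=\frac1{2q}\sum_j\big[f(x^l_{k,j})+\langle g_{k,j},x-x^l_{k,j}\rangle\big],\qquad X_k=\{x\in X_{k-1}:h_k(x)\le\ell\}.$$

**Step 2: (Update prox-center and lower bound)** If $X_k=\emptyset$, return $(z,\ell)$. Otherwise choose $x_k\in X_k$ by the prox-center rule, and put $d_k=x_k-x_{k-1}$.

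**Step 3: (Perturb)** Draw $\gamma_{k,1},\dots,\gamma_{k,q}$ independently from $N(0,\sigma^2)$ conditioned on $[-\frac12,\frac12]$. Put $\gamma_{k,-j}=-\gamma_{k,j}$ and

$$x^u_{k,j}=x^l_{k,j}+\alpha_k(1+\gamma_{k,j})d_k .$$

**Step 4: (Loop or update upper bound)** If $k<K$, increase $k$ and go to Step 1. Otherwise let $\bar x=\frac1{K+1}\sum_{k=0}^Kx_k$. If $f(\bar x)\le\ell+\Delta/4$, return $(\bar x,\mathrm{lb})$. If not, report a *timeout*.

The procedure runs $2q$ copies of the accelerated scheme with common prox-centers, and each copy lengthens or shortens every step at random. The copies therefore spread along the directions in which the method has moved. A term $f_i$ sees only $m$ dimensions, so the earlier steps soon smooth it in the directions of the later ones.

The errors of a run are

$$\mathcal N=\sum_k\frac1{2q}\sum_{j=1}^q\gamma_{k,j}\langle g_{k,j}-g_{k,-j},d_k\rangle,$$

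$$\mathcal E=\sum_k\frac{k+1}{2q}\sum_jDf(x^l_{k,j};\alpha_kd_k),$$

where $D\psi(v;d)=\psi(v+2d)+\psi(v-2d)-2\psi(v)$.

**Lemma 1.** *The following properties hold for $\mathcal G_{\rm PPL}$.*

a. *All queried points lie in $X$, and*
$$(k+1)x^l_{k,j}=(k+1)x_0+\sum_{s<k}(k+1-s+\gamma_{s,j})d_s. \tag{3}$$

b. *Unless a timeout occurs, the returned lower bound is valid and the new gap is at most $3\Delta/4$.*

c. *A timeout implies $\mathcal N+\mathcal E>K\Delta/8$.*

The next lemma quantifies the smoothing of one term. It allows the steps to depend on all earlier perturbations.

**Lemma 2.** *Let $(E,w)$ be a normed space of dimension at most $m$, and let $\psi_{k,j}:E\to\mathbb R$ be fixed convex 1-Lipschitz functions. Let $\gamma_1,\dots,\gamma_K$ be independent $N(0,\sigma^2I_q)$ vectors, where $K\ge2$ and $0<\sigma\le1$. Suppose that $u_k,d_k\in E$ are functions of $\gamma_1,\dots,\gamma_{k-1}$ with $\sum_kw(d_k)^2\le1$ and $w(u_k)\le K^2$. Put $\xi_{k,j}=\sum_{s<k}\gamma_{s,j}d_s$ and $L=\ln(2mK)$. Then*

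$$\mathbb E\sum_{k=1}^K\frac1q\sum_{j=1}^qD\psi_{k,j}(u_k+\xi_{k,j};d_k)\le H:=C\Big(\frac{\sqrt{mL}}{\sigma}+\frac{m^2L\sqrt K}{q}\Big).$$

Let $W_i=(\sum_kw_i(d_k)^2)^{1/2}$.

**Proposition 1.** *Suppose that the prox-center rule guarantees $\sum_iW_i\le\mathcal W$ on every run. Then*

$$\mathbb P(\text{timeout})\le\frac{C\,\mathcal W\,(\sqrt m+m^2/\kappa)\ln(2m\kappa K)}{K\Delta}.$$

**Proof.** Consider the run with unconditioned Gaussian variables, halted as soon as one of them exceeds $\frac12$ in absolute value. After any stop, put $d_k=0$. The event that all $qK$ variables lie in $[-\frac12,\frac12]$ has probability at least $1-2qKe^{-1/(8\sigma^2)}=\frac12$. Conditioned on this event, the run has the law of the actual procedure. By Lemma 1(c) and Markov's inequality,

$$\mathbb P(\text{timeout})\le \frac{16\,(\mathbb E|\mathcal N|+\mathbb E\,\mathcal E)}{K\Delta},$$

where the expectations refer to the Gaussian run.

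The vectors $d_k$ and $g_{k,j}$ are determined by $\gamma_1,\dots,\gamma_{k-1}$. Orthogonality of martingale increments and Minkowski's inequality give

$$\mathbb E\,\mathcal N^2\le\mathbb E\sum_k\Big(\sum_iw_i(d_k)\Big)^2\le\mathcal W^2.$$

Next, $\mathcal E=\sum_i\mathcal E_i$, where $\mathcal E_i$ is defined with $\tilde f_i$ in place of $f$. Fix $i$. For $a\in\mathbb Z$, let $I_a$ be the interval of indices $k$ such that

$$2^{a-1}<\Big(\sum_{s\le k}w_i(d_s)^2\Big)^{1/2}\le2^a.$$

Indices outside all these intervals have $w_i(d_k)=0$ and contribute nothing. The event that $I_a$ begins at $\tau$ is determined by $\gamma_1,\dots,\gamma_{\tau-1}$. Condition on these variables and on this event. For $k\ge\tau$, define

$$d'_k=2^{-a}d_k\mathbf 1_{k\in I_a},\qquad u'_k=\sum_{\tau\le s<k}(k+1-s)d'_s,$$

$$b_{k,j}=(k+1)x_0+\sum_{s<\tau}(k+1-s+\gamma_{s,j})d_s,$$

$$\psi_{k,j}(v)=2^{-a}(k+1)\,\tilde f_i\Big(\frac{b_{k,j}+2^av}{k+1}\Big).$$

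These data satisfy the assumptions of Lemma 2 in $E_i$. By (3), the contribution of $I_a$ to $\mathcal E_i$ is $2^a$ times the average of two sums of the form bounded there, one for $j>0$ and one for $j<0$. Its conditional expectation is thus at most $2^aH$.

If $I_a\ne\emptyset$, then $2^a<2W_i$. Summation over $a$ gives $\mathbb E\,\mathcal E_i\le4H\,\mathbb EW_i$, and therefore $\mathbb E\,\mathcal E\le4H\mathcal W$. It remains to substitute the values of $q$ and $\sigma$. □

**Algorithm 1: The PPL method.**

**Step 0: (Initialization)** Choose $z_0\in X$. Let $z$ minimize the linearization of $f$ at $z_0$ over $X$, and let $\mathrm{lb}$ be the minimum value.

**Step 1: (Stopping test)** If $f(z)-\mathrm{lb}\le\epsilon$, terminate.

**Step 2: (Gap reduction)** Call $\mathcal G_{\rm PPL}(z,\mathrm{lb},K)$ with $K=2,4,8,\dots$ until a call ends without a timeout. Replace $(z,\mathrm{lb})$ by its output and go to Step 1.

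## 4. Prox-Center Rules and Complexity Analysis

By Proposition 1, it remains to select points from nested convex sets so that $\sum_iW_i$ is small. The selection must not use the seminorms $w_i$. We give three rules, each with an associated constant $A$.

**Rule A** ($\ell_p$ norm, $1\le p\le2$). Let $x_k$ minimize $\|x-x_0\|_{p'}$ over $X_k$, where $p'=\max\{p,\,1+1/\ln(3n)\}$. Set $A=1/(p'-1)$.

**Rule B** ($\ell_\infty$ norm). Let $x_k$ minimize $\sum_{\nu=1}^n\lambda_{k-1,\nu}(x-x_0)_\nu^2$ over $X_k$, where

$$\lambda_{k,\nu}=\exp\Big(\frac1{4R^2}\sum_{s\le k}d_{s,\nu}^2\Big).$$

Set $A=\sqrt m\ln(2n)$.

**Rule C** (any norm). Let $\mathcal B$ be the ball of radius $2R$ about $x_0$. For $x\in\mathcal B$ and a list of vectors $\mathbf d=(d_1,\dots,d_k)$, define

$$\Phi(x;\mathbf d)=\sup\ \mathbb E\Big\|\sum_{s\le k}r_sd_s+\sum_tr_{k+t}(Y_t-Y_{t-1})\Big\|.$$

The supremum is over finite, finitely valued martingales in $\mathcal B$ with $Y_0=x$. Choose $x_k$ such that

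$$x_k\in\operatorname{Argmax}_{x\in X_k}\Phi(x;d_1,\dots,d_{k-1},x_k-x_{k-1}). \tag{4}$$

Set $A=\sqrt m\,\beta$.

Rules A and B are projections. Rule C makes no oracle calls, but we do not claim that it can be computed efficiently.

**Proposition 2.** *Each rule is well defined and guarantees*

$$\sum_iW_i\le CAMR\ln^{3/2}(2K).$$

**Proof.** We may assume $x_0=0$. Write $S_\nu=(\sum_kd_{k,\nu}^2)^{1/2}$ and $S=(S_\nu)_\nu$. If the run stops early, the arguments below apply up to its last prox-center.

*Rule A.* Since $\|h\|_{p'}\le\|h\|_p\le e\|h\|_{p'}$, we may assume $p=p'>1$. Put $\omega(x)=\|x\|_p^p$ and $\varphi(a)=\operatorname{sign}(a)|a|^{p/2}$. For real $a\ne b$, with $\mu=\max\{|a|,|b|\}$,

$$|b|^p-|a|^p-p\operatorname{sign}(a)|a|^{p-1}(b-a)\ \ge\ \tfrac{p-1}2\mu^{p-2}(b-a)^2\ \ge\ \tfrac{p-1}4(\varphi(b)-\varphi(a))^2. \tag{5}$$

The first inequality is Taylor's formula. For the second, scale so that $b=1\ge|a|$. Then use $1-a^{p/2}\le1-a$ if $a\ge0$, and $(1+|a|^{p/2})^2\le2(1+|a|)$ if $a<0$.

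For $s<t$ we have $x_t\in X_s$, and so $\langle\nabla\omega(x_s),x_t-x_s\rangle\ge0$. Hence $\omega(x_t)-\omega(x_s)$ dominates the sum over the coordinates of the left side of (5). These differences telescope, and $\omega(x_t)\le R^p$.

Let $\mu_\nu=\max_k|x_{k,\nu}|$, and discard the coordinates with $\mu_\nu=0$. Consecutive indices give

$$\sum_\nu\mu_\nu^{p-2}S_\nu^2\le\frac{2R^p}{p-1}.$$

Let $J=1+\lfloor\log_2K\rfloor$. Every interval $(0,t]$ with $t\le K$ is a union of at most $J$ dyadic intervals. By the Cauchy–Schwarz inequality and (5), summed over each of the $J$ dyadic lengths,

$$\sum_\nu\mu_\nu^p\le J\sum_{(s,t]\ \text{dyadic}}\ \sum_\nu\big(\varphi(x_{t,\nu})-\varphi(x_{s,\nu})\big)^2\le\frac{4J^2R^p}{p-1}.$$

Hölder's inequality now gives

$$\|S\|_p^p\le\Big(\sum_\nu\mu_\nu^p\Big)^{1-p/2}\Big(\sum_\nu\mu_\nu^{p-2}S_\nu^2\Big)^{p/2},$$

and hence $\|S\|_p\le4JR/(p-1)$.

To pass from $S$ to the $W_i$, let $Z_k=r_k\min\{\zeta_k^{-1/2},\sqrt K\}$, where the $\zeta_k$ are independent and uniform on $(0,1)$. Then $\mathbb EZ_k^2=1+\ln K$.

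Fix $i$ with $W_i>0$. The indices with $w_i(d_k)\ge W_i/\sqrt{2K}$ carry at least half of $W_i^2$. For each such index, the event $|Z_k|w_i(d_k)\ge W_i/\sqrt2$ has probability $\min\{1,2w_i(d_k)^2/W_i^2\}$. These probabilities sum to at least 1, so one of the events occurs with probability at least $1-1/e$. By Jensen's inequality in the signs,

$$\mathbb E\,w_i\Big(\sum_kZ_kd_k\Big)\ge\mathbb E\max_k|Z_k|w_i(d_k)\ge0.4\,W_i .$$

Sum over $i$, and use (2) and $p\le2$:

$$\sum_iW_i\le5M\,\mathbb E\Big\|\sum_kZ_kd_k\Big\|_p\le5M\sqrt{1+\ln K}\,\|S\|_p .$$

This proves the claim for Rule A.

*A bound for Rules B and C.* By John's theorem, $E_i$ has a Euclidean norm with $w_i\le|\cdot|\le\sqrt m\,w_i$. The Khintchine–Kahane inequality [23] gives

$$W_i\le\Big(\sum_k|d_k|^2\Big)^{1/2}\le\sqrt2\,\mathbb E\Big|\sum_kr_kd_k\Big|\le\sqrt{2m}\,\mathbb E\,w_i\Big(\sum_kr_kd_k\Big).$$

By (2),

$$\sum_iW_i\le2\sqrt{2m}\,M\,\mathbb E\Big\|\sum_kr_kd_k\Big\|. \tag{6}$$

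*Rule B.* Scale so that $R=1$, and put $\lambda_{-1}=\lambda_0=\mathbf 1$ and $V_k=\sum_\nu\lambda_{k-1,\nu}x_{k,\nu}^2$. The weights increase with $k$, the point $x_{k-1}$ is optimal over $X_{k-1}$, and $x_k\in X_{k-1}$. Therefore

$$V_k\ge V_{k-1}+\sum_\nu\lambda_{k-2,\nu}d_{k,\nu}^2 .$$

Since $|d_{k,\nu}|\le1$, we also have

$$\lambda_{k,\nu}-\lambda_{k-1,\nu}\le\tfrac14\lambda_{k,\nu}d_{k,\nu}^2\le\tfrac12\lambda_{k-2,\nu}d_{k,\nu}^2 .$$

Summation yields $\sum_\nu\lambda_{K,\nu}-n\le V_K/2\le\frac12\sum_\nu\lambda_{K,\nu}$. Thus $\lambda_{K,\nu}\le2n$, which means $S_\nu^2\le4\ln(2n)$ for every $\nu$. The maximal inequality for sub-Gaussian variables gives

$$\mathbb E\Big\|\sum_kr_kd_k\Big\|_\infty\le\sqrt{2\ln(2n)}\,\max_\nu S_\nu\le3\ln(2n).$$

Now apply (6).

*Rule C.* The function $\Phi$ is finite by John's theorem, and it is 1-Lipschitz in each entry of $\mathbf d$. By Jensen's inequality, appending an entry to $\mathbf d$ does not decrease it. If $x=\theta y+(1-\theta)y'$ with $y,y'\in\mathcal B$, then a martingale started at $x$ may first jump to $y$ or to $y'$. Hence

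$$\Phi(x;\mathbf d)\ge\theta\,\Phi(y;\mathbf d,y-x)+(1-\theta)\,\Phi(y';\mathbf d,y'-x). \tag{7}$$

It follows that $\Phi(\cdot\,;\mathbf d)$ is concave, and so it is continuous on $X\subset\operatorname{int}\mathcal B$. Kakutani's theorem gives a solution of (4). The solution sets are compact, and we fix a measurable selection.

Suppose that $y'$ maximizes $\Phi(\cdot\,;\mathbf d)$ over a convex set that contains $y$. Then (7) gives

$$\Phi(y';\mathbf d)\ge\theta\,\Phi\big(y;\mathbf d,(1-\theta)(y-y')\big)+(1-\theta)\,\Phi(y';\mathbf d).$$

Cancel, divide by $\theta$ and let $\theta\downarrow0$. We obtain

$$\Phi(y;\mathbf d,y-y')\le\Phi(y';\mathbf d). \tag{8}$$

By concavity and symmetry, $x_0$ maximizes $\Phi(\cdot\,;\emptyset)$, and the maximum is $2R\beta$. By (4), $x_{k-1}$ maximizes $\Phi(\cdot\,;d_1,\dots,d_{k-1})$ over $X_{k-1}$, which contains $x_k$. So (8) shows that $\Phi(x_k;d_1,\dots,d_k)$ is nonincreasing in $k$. Taking the constant martingale in the definition of $\Phi$ gives

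$$\mathbb E\Big\|\sum_kr_kd_k\Big\|\le\Phi(x_K;d_1,\dots,d_K)\le2R\beta .$$

Now apply (6). □

We count an iteration of $\mathcal G_{\rm PPL}$ as an iteration of the PPL method.

**Theorem 1.** *Let $f\in\mathcal F(m,M)$, $\epsilon>0$ and $\kappa\ge1$. Run the PPL method with Rule A, B or C in the corresponding norm, and put*

$$U=2+A\Big(\sqrt m+\frac{m^2}\kappa\Big)\frac{MR}\epsilon .$$

*The method terminates almost surely with $z\in X$ and $\mathrm{lb}\le f^*$ such that $f(z)-\mathrm{lb}\le\epsilon$. Moreover:*

1. *The expected number of iterations is at most $CU\ln^{5/2}(m\kappa U)$.*
2. *The expected number of oracle calls is at most $C\kappa U^{3/2}\ln^{15/4}(m\kappa U)$.*

**Proof.** Call one execution of Step 2 of Algorithm 1 a stage. Consider a stage that starts with gap $\Delta$, and let $U_\Delta$ be $U$ with $\epsilon$ replaced by $\Delta$. By Propositions 1 and 2, a call times out with probability at most $1/8$ whenever

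$$K\ge K_\Delta:=CU_\Delta\ln^{5/2}(m\kappa U_\Delta).$$

A call uses at most $K$ iterations and $5\kappa K^{3/2}$ oracle calls. Since $2^{3/2}/8<1$, the stage uses an expected $O(K_\Delta)$ iterations and $O(\kappa K_\Delta^{3/2})$ oracle calls.

The initial gap is at most $2MR$. By Lemma 1(b), for each integer $t\ge0$ at most one stage starts with $\Delta\in(\epsilon(4/3)^t,\epsilon(4/3)^{t+1}]$. For that stage, $U_\Delta\le U$ and $U_\Delta\le7U(3/4)^t$. Summation over $t$ proves both bounds. The validity of the certificate is part of Lemma 1(b). □

**Remark 1.** The method does not use $M$ or $N$, and with $\kappa=1$ it does not use $m$ either. The choice $\kappa=m^{3/2}$ gives the bounds in Table 1. The lower bounds are those of Theorem 2(1) below and carry its assumptions.

**Table 1.** Iterations in units of $MR/\epsilon$, up to logarithmic factors.

| Norm | Rule | Upper bound | Lower bound |
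|---|---|---|---|
| $\ell_p$, $1\le p\le2$ | A | $\sqrt m$ | $\sqrt m$ |
| $\ell_p$, $2<p<\infty$ | C | $m$ | $m^{1-1/p}$ |
| $\ell_\infty$ | B | $m$ | $m$ |
| Schatten $p$-norm, $1\le p\le\infty$ | C | $m$ | not treated |
| arbitrary | C | $m\beta$ | see Theorem 2(2) |

For fixed $p\in(1,\infty)$, the upper bounds can be taken independent of $n$.

## 5. Lower Complexity Bounds

A *$P$-batch method* is a randomized algorithm that queries at most $P$ points of $X$ in each round and finally outputs a point of $X$. It *succeeds* if it finds an $\epsilon$-solution with probability at least $1/2$ for every function in the class. Here the oracle returns the subgradient of least Euclidean norm.

**Theorem 2.** *Let $P\ge1$.*

1. *Let $1\le p\le\infty$, $\bar p=\max\{p,2\}$ and $0<\epsilon\le MR/(24m^{1/\bar p})$. There are a dimension $n$, polynomial in $m$, $MR/\epsilon$ and $\ln(2P)$, and a box $X\subset\ell_p^n$ of diameter $R$, on which every successful $P$-batch method for $\mathcal F(m,M)$ needs at least $m^{1-1/\bar p}MR/(48\epsilon)$ rounds.*
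2. *For every integer $K\ge1$, there is a normed space of dimension polynomial in $K$ and $\ln(2P)$, with $\beta\le CK\ln(2KP)$, such that the following holds. On its unit ball, every successful $P$-batch method for $\mathcal F(1,M)$ with $\epsilon=MR/24$ needs at least $K$ rounds.*

**Proof.** *The chain.* Let $K=mB$, $a>0$ and $\delta=a/(4K^2)$. Let $y_1,\dots,y_K$ be random linear forms with the following two properties.

(H1) For $x\in X$ and $k\ge t$, conditionally on $y_1,\dots,y_{t-1}$, the event $|y_k(x)|>\delta/4$ has probability at most $1/(8K^2P)$.

(H2) With probability at least $7/8$, some $x^*\in X$ satisfies $|y_k(x^*)-a|\le\delta/2$ for all $k$.

Put $y_0\equiv a$, and define

$$F(x)=\sum_{b=1}^B\max\Big\{0,\ \max_{m(b-1)<k\le mb}\big[y_{m(b-1)}(x)-y_k(x)-k\delta\big]\Big\}. \tag{9}$$

Each summand depends on $m$ linear forms. Under (H2), $F(x^*)=0$. If $|y_K(x)|\le\delta/4$, then taking $k=mb$ in each summand gives $F(x)\ge a-\delta/4-K^2\delta\ge a/2$.

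Let $F_t$ be obtained from $F$ by deleting all affine pieces with $k>t$. It depends only on $y_1,\dots,y_t$. Suppose that $|y_k(x)|\le\delta/4$ for all $k\ge t$. Then each deleted piece is either negative at $x$, or strictly smaller than piece $t$ of the same summand. So $F=F_t$ near $x$.

Take a method with at most $K-1$ rounds, and answer its queries in round $t$ by $F_t$. These queries are then determined by $y_1,\dots,y_{t-1}$ and the internal randomness. The output is determined by $y_1,\dots,y_{K-1}$ and the internal randomness.

By (H1) and a union bound, with probability at least $7/8$ all answers agree with those of $F$ and the output satisfies $|y_K|\le\delta/4$. Together with (H2), the error is at least $a/2$ with probability at least $3/4$.

*(1)* By scaling, we may take $X=[-1,1]^n$ with the norm $(n^{-1}\sum_\nu|x_\nu|^p)^{1/p}$, so that $R=2$. Let

$$y_k(x)=\frac1s\sum_{\nu\in G_k}r_{k,\nu}x_\nu,$$

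where the signs are independent and each $G_k$ is a set of $s=\lceil C\delta^{-2}\ln(2KP)\rceil$ coordinates. Hoeffding's inequality gives (H1). The variation of $F$ along $h$ is at most

$$2\sum_b\max_{m(b-1)<k\le mb}|y_k(h)|.$$

If $p\ge2$, take the $G_k$ disjoint and $n=Ks$. Then (H2) holds with $a=1$. By Hölder's inequality, $F$ is $2Bm^{1/p}$-Lipschitz.

If $p<2$, let the $m$ indices of each summand share one set of coordinates. Different summands use disjoint sets, and $n=Bs$. Then $F$ is $2B$-Lipschitz. Let $x^*_\nu$ be the sign of the sum of the $m$ signs at coordinate $\nu$. By Hoeffding's inequality, (H2) holds with

$$a=\frac{\mathbb E|r_1+\dots+r_m|}m\ge\frac1{\sqrt{2m}}.$$

In both cases, after $F$ is scaled to be $M$-Lipschitz, the error is at least $MR/(12Bm^{1/\bar p})$. Choose $B=\lfloor MR/(24\epsilon m^{1/\bar p})\rfloor$.

*(2)* Take $m=1$, $a=1$, and a rooted tree of depth $K$ in which every internal node has $\Gamma=256K^4\lceil P\rceil$ children. Assign to the non-root nodes Euclidean unit vectors $e_v$ whose pairwise inner products are at most $\delta/(8K)$ in absolute value. Random vectors achieve this in dimension $C(K/\delta)^2K\ln\Gamma$.

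To each leaf, associate the sum of the $e_v$ along its path. Let $X$ be the symmetric convex hull of these leaf vectors, and take $X$ as the unit ball of its span. This space is a quotient of $\ell_1$ of dimension $\Gamma^K$. UMD constants do not increase under quotients [21], so $\beta\le CK\ln\Gamma$.

Draw a uniform path $v_1,\dots,v_K$, and put $y_k=\langle e_{v_k},\cdot\rangle$. On a leaf vector, $y_k$ is within $\delta/8$ of the indicator that the leaf descends from $v_k$. Thus (H2) holds at the leaf $v_K$. These indicators are nonincreasing in $k$, so

$$|y_1|+\sum_{k\ge2}|y_{k-1}-y_k|\le3$$

on every leaf vector. Hence $F$ is 3-Lipschitz.

Finally, write $x\in X$ as a combination of leaf vectors with total absolute weight at most 1. Given $v_1,\dots,v_{t-1}$ and $k\ge t$, the expected weight below $v_k$ is at most $1/\Gamma$. By Markov's inequality, it exceeds $\delta/8$ with probability at most $8/(\Gamma\delta)\le1/(8K^2P)$. This proves (H1). The error is therefore at least $1/2=MR/12$. □

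Part (2) shows that, at fixed relative accuracy, the linear dependence on $\beta$ is optimal up to a logarithm. It also shows that no bound polylogarithmic in $n$ holds for all norms, even when $m=1$.

## 6. Two-Stage Stochastic Programming

Consider the problem

$$\min_{x\in X}\ c^Tx+\sum_sp_sQ^s(x),\qquad Q^s(x)=\min\{(q^s)^Ty:\ W^sy=h^s-T^sx,\ y\ge0\}. \tag{15}$$

Assume that every $Q^s$ is finite on $\mathbb R^n$. Assume also that each second-stage problem splits into independent blocks whose parts of $T^s$ have rank at most $m$. This covers simple recourse, with $m=1$, and any second stage with at most $m$ linking rows.

The objective then belongs to $\mathcal F(m,M)$, where $M$ is the Lipschitz constant of the expected recourse cost. Theorem 1 applies, and its bounds do not involve the number of scenarios. An oracle call solves the original second-stage linear programs and returns one aggregated cut.

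The functions (9) are of this type, because

$$\max\{0,u_1,\dots,u_m\}=\min\{t:\ t\mathbf 1-v=u,\ t\ge0,\ v\ge0\}.$$

So Theorem 2 holds within this family of two-stage programs.

To compare with smoothing, write the non-smooth part as $\max_{y\in Y}\{\langle\mathsf Ax,y\rangle-\hat g(y)\}$. The leading term in the bounds for USL and MUSL [1,2] is

$$\|\mathsf A\|\,\Omega_{\omega,X}^{1/2}\,\Omega_{v,Y}^{1/2}/\epsilon .$$

Here $\Omega$ denotes twice the largest Bregman distance of a prox-function, divided by its modulus. We have $R\le\Omega_{\omega,X}^{1/2}$, and we may take $M\le\|\mathsf A\|\Omega_{v,Y}^{1/2}$. For fixed $m$ and the norms of Table 1, the PPL iteration bound is therefore never larger than the smoothing bound by more than logarithmic factors.

It can be much smaller. Let $X$ be the simplex, $Y=[-1,1]^n$ and $\mathsf A=I$, as for the function $\|x-b\|_1$. Take arbitrary norms and prox-functions on the two sides.

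Adding independent signs one coordinate at a time and using strong convexity gives $\Omega_{v,Y}\ge\sum_\nu\|e_\nu\|_Y^2$. Pairing $e_\nu-e_{\nu'}$ with $e_\nu$ gives $\|\mathsf A\|^2\Omega_{\omega,X}\|e_\nu\|_Y^2\ge1$ for every $\nu$. Hence the smoothing bound is at least $\sqrt n/\epsilon$, whereas Theorem 1 gives $\tilde O(1/\epsilon)$.

## 7. Conclusions

For globally Lipschitz sums of low-dimensional convex functions, a black-box level method attains the $1/\epsilon$ iteration rate of smoothing in every $\ell_p$ and Schatten geometry, up to logarithms. For batch methods with feasible queries, Theorems 1 and 2 determine the high-dimensional iteration complexity up to logarithms when $1\le p\le2$ or $p=\infty$ and $\epsilon$ is small.

Some questions remain open. A factor $m^{1/p}$ separates our bounds when $2<p<\infty$. For the total number of oracle calls, we prove exponent $3/2$ from above and only $1$ from below. The results give no improvement when a single second-stage block has rank comparable to $n$, so they do not by themselves explain the experiments of [1]. We have not tested the method numerically.

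## Appendix A

**Proof of Lemma 1.** (a) By induction,

$$(k+1)x^u_{k,j}=\sum_{s=0}^kx_s+\sum_{s=1}^k\gamma_{s,j}(x_s-x_{s-1}).$$

Since $|\gamma_{s,j}|\le\frac12$, the coefficient of every $x_s$ is nonnegative. So $x^u_{k,j}$ and $x^l_{k+1,j}$ belong to $X$, and (3) follows by substitution. The same identity shows that $\bar x$ is the mean of the points $x^u_{K,j}$.

(b) Each $h_k$ is a minorant of $f$. Thus $X_k=\emptyset$ implies $f^*>\ell$. The new gap is $\Delta/2$ in Step 2 and at most $3\Delta/4$ in Step 4.

(c) Let $h_{k,j}$ be the linearization of $f$ at $x^l_{k,j}$. The function

$$t\mapsto(f-h_{k,j})(x^l_{k,j}+t\alpha_kd_k)$$

is convex and nonnegative, and it vanishes at $0$. Its value at $1+\gamma_{k,j}\in[0,2]$ is therefore at most the sum of its values at $2$ and $-2$. That sum equals $Df(x^l_{k,j};\alpha_kd_k)$.

We also have $(k+1)x^u_{k,j}=kx^u_{k-1,j}+x_k+\gamma_{k,j}d_k$. Consequently,

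$$(k+1)f(x^u_{k,j})\le kf(x^u_{k-1,j})+h_{k,j}(x_k)+\gamma_{k,j}\langle g_{k,j},d_k\rangle+(k+1)Df(x^l_{k,j};\alpha_kd_k).$$

Average over $j$, use $h_k(x_k)\le\ell$, and sum over $k$. By convexity,

$$(K+1)(f(\bar x)-\ell)\le\Delta/2+\mathcal N+\mathcal E .$$

A timeout thus gives $\mathcal N+\mathcal E>(K-1)\Delta/4\ge K\Delta/8$. □

**Proof of Lemma 2.** Choose a Euclidean norm on $E$ with $w\le|\cdot|\le\sqrt m\,w$. For $\Sigma\succ0$, write $|d|_{\Sigma^{-1}}^2=d^T\Sigma^{-1}d$.

*One Gaussian point.* Let $\psi$ be convex and 1-Lipschitz. Then $0\le D\psi(v;d)\le4w(d)$, and $D\psi$ is 4-Lipschitz in each argument. The integral $\int_{\mathbb R}D\psi(v+td;d)\,dt$ equals four times the total change of slope of $t\mapsto\psi(v+td)$. It is therefore at most $8w(d)$.

For $d\neq0$, a vector $Z\sim N(0,\Sigma)$ can be written as $Z'+\zeta d$. Here $\zeta$ is independent of $Z'$ and has density at most $|d|_{\Sigma^{-1}}/\sqrt{2\pi}$. Thus

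$$\mathbb E\,D\psi(v+Z;d)\le4w(d)\min\{1,|d|_{\Sigma^{-1}}\}. \tag{A1}$$

*Nets.* Put $\eta=(mK)^{-2}$ and $V_k=\sum_{s<k}d_sd_s^T$, so that $\operatorname{tr}V_k\le m$. Take $\eta$-nets of the three sets

$$\{|u|\le\sqrt mK^2\},\qquad\{|d|\le\sqrt m\},\qquad\{V\succeq0:\operatorname{tr}V\le m\},$$

using the operator norm for the last one. Consider all tuples $\pi=(k,\bar u,\bar d,\Sigma)$ with $k\le K$, where $\bar u$, $\bar d$ and $\Sigma-2\eta I$ belong to these nets. There are at most $e^{Cm^2L}$ such tuples.

*Completion to independent points.* Let $G_1,\dots,G_q$ be independent standard Gaussian vectors in $E$, independent of the $\gamma_k$. Fix $\pi$, and let $\chi_s$ be the indicator that $s<k$ and $V_{s+1}\preceq\Sigma$. It is determined by $\gamma_1,\dots,\gamma_{s-1}$, and $V^\pi:=\sum_s\chi_sd_sd_s^T\preceq\Sigma$. Define

$$\xi^\pi_j=\sum_s\chi_s\gamma_{s,j}d_s+\sigma(\Sigma-V^\pi)^{1/2}G_j .$$

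For fixed $\theta_1,\dots,\theta_q\in E$, the variable

$$\exp\Big(\sum_{s,j}\chi_s\gamma_{s,j}\langle\theta_j,d_s\rangle-\frac{\sigma^2}2\sum_j\theta_j^TV^\pi\theta_j\Big)$$

is the last term of an exponential martingale, so it has mean 1. Integrating first over the $G_j$, we find

$$\mathbb E\exp\Big(\sum_j\langle\theta_j,\xi_j^\pi\rangle\Big)=\exp\Big(\frac{\sigma^2}2\sum_j\theta_j^T\Sigma\theta_j\Big).$$

Hence $\xi^\pi_1,\dots,\xi^\pi_q$ are independent $N(0,\sigma^2\Sigma)$ vectors.

*A uniform bound.* For $\bar d\ne0$, put

$$\rho_\pi=\min\{1,|\bar d|_{\Sigma^{-1}}/\sigma\},\qquad Y_\pi=\frac1{4w(\bar d)}\sum_jD\psi_{k,j}(\bar u+\xi^\pi_j;\bar d).$$

For $\bar d=0$, put $\rho_\pi=Y_\pi=0$. By (A1), $Y_\pi$ is a sum of $q$ independent $[0,1]$-valued variables with means at most $\rho_\pi$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E\exp(Y_\pi-2q\rho_\pi)\le1$. By Jensen's inequality, the variable

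$$\Lambda=\max\Big\{0,\ \max_\pi(Y_\pi-2q\rho_\pi)\Big\}$$

satisfies $\mathbb E\Lambda\le Cm^2L$.

*The actual trajectory.* For each $k$, choose net points within $\eta$ of $u_k$, $d_k$ and $V_k$, and let $\pi$ be the corresponding tuple. Then $V_k+\eta I\preceq\Sigma\preceq V_k+3\eta I$. Therefore $\chi_s=1$ for all $s<k$, and $|\xi_j^\pi-\xi_{k,j}|\le\sqrt{3\eta}\,|G_j|$.

Put $\rho_k=\min\{1,|d_k|_{(V_k+\eta I)^{-1}}\}$. Then $\rho_\pi\le(\rho_k+\sqrt\eta)/\sigma$, and

$$\frac1q\sum_jD\psi_{k,j}(u_k+\xi_{k,j};d_k)\le4\big(w(d_k)+\eta\big)\Big(\frac{2(\rho_k+\sqrt\eta)}\sigma+\frac\Lambda q\Big)+8\eta+\frac{4\sqrt{3\eta}}q\sum_j|G_j|. \tag{A2}$$

The matrix determinant lemma and the inequality $\min\{1,y\}\le2\ln(1+y)$ give

$$\sum_k\rho_k^2\le2\ln\det(I+V_{K+1}/\eta)\le CmL .$$

Moreover, $\sum_k(w(d_k)+\eta)^2\le4$ and $\mathbb E|G_j|\le\sqrt m$. Sum (A2) over $k$, apply the Cauchy–Schwarz inequality and take expectations. The first term contributes at most $C(\sqrt{mL}/\sigma+m^2L\sqrt K/q)$, and the last two contribute $O(1)$. □
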